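# The Price of Safety in Convex Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits with an unknown concave reward and unknown convex constraints on a $d$-dimensional domain. Only noisy function values are observed, and the constraints apply in every round. For linear programs, safety is known to cost nothing in the dimension. We show that for convex programs it can cost a factor of $d$ in samples. Given a safe action with margin $\Gamma$ and reward gap $\Delta$, every learner must, on some instance, either spend $\Omega(d^3/\Gamma^2)$ rounds at gap at least $\Delta/2$ or make $\Omega(d^2/\Gamma^2)$ unsafe plays. Up to constants, the latter is enough to solve the instance with no regard for safety. We match the first bound with a sampling-based method. The minimax regret at zero risk is therefore $\widetilde\Theta((1+\Delta/\Gamma)\sqrt{d^3T})$ for constraints of bounded radial slope. Without a safe action, a second method attains $\widetilde O(\sqrt{d^3T})$ regret and risk on every feasible bounded convex program, with no Slater, Lipschitz or smoothness condition.

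## 1 Introduction

A learner that tunes a dose or a power set-point must respect limits that it discovers only by experiment. Safe linear bandits model this as an unknown linear program. Many such limits, including variances, norms and worst-case loads, are convex but not linear.

In the *safe convex bandit* problem, the learner plays actions $a_t$ from a convex domain to maximise an unknown concave $f$ subject to unknown convex constraints $g_1,\dots,g_m\le 0$. It sees noisy values of these functions at $a_t$. Writing $f_*$ for the optimal value, we measure performance by the

$$\textit{regret, }\ \mathbf R_T=\sum_{t\le T}(f_*-f(a_t))_+,\qquad\text{and}\qquad\textit{risk, }\ \mathbf S_T=\sum_{t\le T}\big(\max_i g_i(a_t)\big)_+ .$$

We consider both regimes of Gangrade and Saligrama [GS25].

- *Hard enforcement* demands $\mathbf S_T=0$. The learner is given a safe action with margin $\Gamma$ and reward gap $\Delta$, and we write $\mathcal R=1+\Delta/\Gamma$.
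- *Soft enforcement* demands sublinear regret and risk, knowing only that the program is feasible.

For linear programs, the COLTS methods of [GS25] attain rates of order $\sqrt{d^3T}$ in both regimes. There, one factor of $\sqrt d$ is due to the method, since slower methods attain $\sqrt{d^2T}$, just as without constraints. We ask what the true rate is once linearity is dropped.

**Contributions.**

- **A lower bound for safe exploration (Theorem 8).** With a known linear reward, one second-order conic constraint and one linear constraint, halving the gap of the safe action takes $\Omega(d^3/\Gamma^2)$ rounds. This holds even if $cd^2/\Gamma^2$ unsafe plays are allowed, for a small constant $c$. Ignoring safety, $O(d^2/\Gamma^2)$ rounds suffice.
- **The minimax rate of hard enforcement (Corollary 10).** Our framework, *LEvel descent with Gaussian Search* (LEGS), has a variant S-LEGS with zero risk and regret $\widetilde O(\mathcal R\sqrt{\kappa d^3T})$. Here $\kappa$ bounds the slope of the constraints along rays from the safe action. It is $1$ for linear constraints and $2$ in our lower bound, so the two bounds match.
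- **Soft enforcement from feasibility alone (Theorem 11).** The variant D-LEGS has regret and risk $\widetilde O(\sqrt{d^3T})$.

So the rate of COLTS extends to convex programs, and under hard enforcement it then becomes optimal.

*Table 1. Comparison of results. Upper bounds omit logarithmic factors. The linear rows are as tabulated in [GS25].*

| Method | Program | Assumption | Regret | Risk |
|---|---|---|---|---|
| OPT-PESS | linear | safe action | $\mathcal R\sqrt{d^2T}$ | $0$ |
| S-COLTS | linear | safe action | $\mathcal R\sqrt{d^3T}$ | $0$ |
| **S-LEGS** | convex | safe action, slope $\kappa$ | $\mathcal R\sqrt{\kappa d^3T}$ | $0$ |
| **Lower bound** | convex | safe action, slope $2$ | $\Omega(\mathcal R\sqrt{d^3T})$ | $0$ |
| DOSS | linear | feasibility | $\sqrt{d^2T}$ | $\sqrt{d^2T}$ |
| R-COLTS | linear | feasibility | $\sqrt{d^3T}$ | $\sqrt{d^3T}$ |
| **D-LEGS** | convex | feasibility | $\sqrt{d^3T}$ | $\sqrt{d^3T}$ |

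**Technical Innovations.**

A) *A speed limit for safe exploration.* We count the independent directions in which the learner ever plays with posterior confidence of safety. An exact identity for the posterior Fisher information shows that this count grows by only $O(\Gamma^2/d^2)$ per round, beyond a small initial allowance.

B) *Regret from relative measurements.* The coupled noise of [GS25] relaxes the reward and all constraints by one common amount. We treat the relaxation that an action needs as a convex function, and only ever measure it to relative accuracy. An optimiser that uses $N$ such measurements then has regret about $\sqrt{NT}$.

### 1.1 Related Work

**Safe Bandits.** Hard enforcement of linear constraints is studied in [AAT19, PGBJ21, HTA24], and soft enforcement in [GCS24, GS25]. The lower bound of [PGBJ21] has a term of order $\Gamma^{-2}$ that does not grow with $d$. For unconstrained linear bandits, Gopalan [Gop26] removes the extra $\sqrt d$ from sampling-based methods.

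**Constrained Black-Box Optimisation.** For smooth convex problems, Usmanova et al. [UAKK22] safely find an $\varepsilon$-optimal point from $\widetilde O(d^2/\varepsilon^6)$ noisy values. They note the lack of any lower bound specific to safety. Abronin et al. [AGD26] study gradient-free methods with stochastic constraints, and list Slater-free methods and one-point feedback as open problems. Yu et al. [YLL26] remove Slater's condition in online convex optimisation, where gradients are available.

**Convex Bandits.** Without unknown constraints, $\sqrt T$ regret is due to [AFHKR13], and $\widetilde O(d^{3/2}\sqrt T)$ to [LG23, FHLM24]. A recent preprint announces a smaller exponent [Mt26]. Rajaraman and Han [RH26] prove lower bounds of order $d^{4/3}\sqrt T$ on regret and $d^{5/2}/\varepsilon^2$ on sample complexity. Theirs is the closest work to our lower bound, and §5 details what we take from it.

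**Borrowed Tools.** Our Gaussian update is a natural evolution strategy [WSG+14]. Its potential function follows the online Newton analyses [LG23, FHLM24], which build on [BLE17]. We also use the inexact secant method of [ABD+19], the multilevel debiasing of [RG15], the radial transform of [Ren16], and the scaling towards a safe action of [HTA24, GS25].

## 2 Problem Definition and Background

*Notation.* $\mathbb B$ is the Euclidean unit ball, $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_P^2=x^\top Px$. The symbol $\widetilde O$ hides factors polylogarithmic in $d,m,T,1/r,1/\delta$.

**Setup.** The known domain $\mathcal A\subset\mathbb R^d$ is compact and convex. After an affine change of coordinates, $r\mathbb B\subset\mathcal A\subset\mathbb B$ for a known $r>0$. John's theorem allows $r=1/d$. The reward $f:\mathcal A\to[-1,1]$ is concave, the constraints $g_i:\mathcal A\to[-1,1]$ are convex, and all are continuous.

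An action is *safe* if all $g_i(a)\le0$. We assume that a safe action exists, let $a_*$ be a best one, and set $f_*=f(a_*)$. The *gap* of $a$ is $f_*-f(a)$. The horizon $T\ge4$ and the confidence level $\delta\in(0,1)$ are known.

**Play.** On playing $a_t$, the learner sees $R_t=f(a_t)+w_t^0$ and $S_t^i=g_i(a_t)+w_t^i$ for each $i$. Each $w^i_t$ is centred and $1$-subGaussian given the past and $a_t$.

**Hard Enforcement.** Here the learner is also given $a_{\rm safe}$ with unknown margins $\Gamma_i=-g_i(a_{\rm safe})>0$. We set $\Gamma=\min_i\Gamma_i$, $\Delta=f_*-f(a_{\rm safe})$ and $\mathcal R=1+\Delta/\Gamma$.

**Background on Concentration.** A *block* is a run of consecutive plays of one action. Let $\bar R_n$ and $\bar S^i_n$ be the averages over its first $n$ plays. Put $\omega=\sqrt{2\log(4(m+1)T^2/\delta)}$ and $\sigma_n=\omega/\sqrt n$. A union bound over coordinates and intervals of rounds gives the following.

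**Lemma 1.** *On an event $\mathsf{Con}$ of probability at least $1-\delta/2$, every $\bar R_n$ and $\bar S_n^i$ in every block is within $\sigma_n$ of the function value it estimates.*

## 3 The Level Descent Approach

LEGS maintains a *level* $v\ge f_*$ and asks how far each action is from being safe with reward $v$. Throughout, $\epsilon=1/T$ and $M=4T$.

**Definition 2.** *A* shortfall *is a jointly convex map $\Psi:\mathcal A\times[-1,3]\to[0,M]$ with $\Psi(a_*,f_*)=0$. A* measurement *$\hat\Psi$ of $(a,v)$ at accuracy $\eta\le1/20$ has* cost *$\eta^{-2}$. It is* valid *if*

$$\big|\log\hat\Psi-\log\max\{\Psi(a,v),\epsilon\}\big|\le\eta .$$

Valid measurements may be biased, and may depend on the past in any way. Sections 4 and 6 build them from plays.

**Gaussian Search.** We first estimate $h(v)=\inf_a\Psi(a,v)$ for a fixed $v$. Let $\pi(x)=\inf\{t>0:x\in t\mathcal A\}$ and $\alpha=\epsilon/(40M)$. Extend the shortfall to $\mathbb R^d$ by

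$$\psi(x)=\begin{cases}\max\{\Psi(x,v),\epsilon\},&x\in\mathcal A,\\ 2M\big(1+(\pi(x)-1)/\alpha\big),&x\notin\mathcal A,\end{cases}\qquad \ell(x)=\min\Big\{\log\frac{\psi(x)}\epsilon,\ \Lambda\Big\}.$$

For a large absolute constant $C_0$, the parameters are

$$\Lambda=C_0\log\frac{dT}r,\quad\lambda=\frac1{d\Lambda^3},\quad N=\lceil d^3\Lambda^8\rceil,\quad J=\lceil2\log_2(1/\lambda)\rceil,\quad\eta_j=\frac{2^{-j/2}}{20}.$$

> **Algorithm 1: Search$(v)$.** Perform $\lceil\log(4\Lambda/\delta)\rceil$ runs. Each starts from $\mu=0$, $P=I$ and repeats these steps $N$ times.
>
> 1. Draw $Z\sim\mathcal N(0,I_d)$ and set $X=\mu+P^{-1/2}Z$.
> 2. If $X\notin\mathcal A$, set $Y=\ell(X)$. Otherwise, for $j=0,1,\dots,J$, measure $(X,v)$ at accuracy $\eta_j$ and set $\ell_j=\log(\hat\Psi/\epsilon)$. After each $j<J$, stop with probability $1/2$. With $\iota$ the last index used, set $Y=\ell_0+\sum_{j=1}^{\iota}2^j(\ell_j-\ell_{j-1})$.
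> 3. If $\|Z\|^2>d\Lambda$, reset $Y=0$.
> 4. Set $\mu^+=\mu-\lambda YP^{-1/2}Z$ and $P^+=P^{1/2}\big(I+\frac{\lambda^2}2Y(ZZ^\top-I)\big)P^{1/2}$.
> 5. Update $\mu\gets\arg\min_{x\in\mathbb B}\|x-\mu^+\|_{P^+}$ and $P\gets P^++\lambda^2I$.
>
> Return the smallest measurement $H$ made at accuracy $\eta_0$, and the point $b$ where it was made.

The logarithm turns relative errors into additive ones. It destroys convexity but keeps sublevel sets convex, and §A shows that this suffices.

**Lemma 3.** *Let $\bar h=\max\{h(v),\epsilon\}$. If all measurements are valid, then $0.95\,\bar h\le H\le1.27\,\bar h$ with probability at least $1-\delta/(4\Lambda)$.*

**Lowering the Level.** The function $h$ is convex and vanishes at $f_*$, so cautious secant steps approach $f_*$ from above.

> **Algorithm 2: LEGS.** Set $v_0=3$ and $v_1=2$. For $k=0,1,\dots$:
>
> 1. Let $(H_k,b_k)=\text{Search}(v_k)$.
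> 2. If $H_k\le2\epsilon$, stop and output $(b_k,v_k)$.
> 3. If $k\ge1$, set $v_{k+1}=v_k-(v_{k-1}-v_k)H_k/(\frac32H_{k-1}-H_k)$.

**Proposition 4.** *If all measurements are valid, then with probability at least $1-\delta/2$:*

1. *every level lies in $[f_*,3]$;*
2. *LEGS stops, and its output $(b,v)$ has $\Psi(b,v)\le3\epsilon$;*
3. *the total cost of its measurements is $O(d^3\Lambda^{10}\log(\Lambda/\delta))=\widetilde O(d^3)$.*

Measurements built from plays are valid only on $\mathsf{Con}$, and the horizon may interrupt one. This causes no difficulty. From the first invalid or unfinished measurement onwards, imagine supplying exact answers. Proposition 4 applies to that fictitious run, and on $\mathsf{Con}$ the real run is a prefix of it.

## 4 Hard Constraint Enforcement via Scaling-LEGS

To move safely beyond the actions already tried, we use a known limit on how fast the constraints can rise.

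**Definition 5.** *The constraints have* radial slope *$\kappa\ge1$ if, for every safe $a$, every $i$ and every $\rho\in[0,1]$,*

$$g_i(a)-g_i\big(\rho a+(1-\rho)a_{\rm safe}\big)\le\kappa(1-\rho)\Gamma_i .$$

One may take $\kappa=1$ whenever each $g_i+\Gamma_i$ is positively homogeneous in $a-a_{\rm safe}$. This covers affine constraints, and unknown norms centred at $a_{\rm safe}$. For $L$-Lipschitz constraints one may take $\kappa=\max\{1,2L/\Gamma\}$.

**Initial Phase.** S-LEGS plays $a_{\rm safe}$ until $-\bar S_n^i\ge3\sigma_n$ for all $i$. It then sets

$$\gamma_i=-\bar S^i_n-\sigma_n,\qquad\gamma_0=\min_{i\ge1}\gamma_i,\qquad v_{\rm safe}=\bar R_n-\sigma_n-\gamma_0 .$$

Every $\gamma_i$ is at least $2\sigma_n$, so on $\mathsf{Con}$,

$$\gamma_i\le\Gamma_i\le2\gamma_i\ \ (i\ge1),\qquad\gamma_0\le f(a_{\rm safe})-v_{\rm safe}\le2\gamma_0,\qquad\gamma_0\ge2/\sqrt T.\tag{1}$$

**The Radial Shortfall.** We treat the reward target as one more constraint, and scale the action and the level together. For $s\ge0$, let

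$$a[s]=\frac{a+s\,a_{\rm safe}}{1+s},\qquad v[s]=\frac{v+s\,v_{\rm safe}}{1+s},\qquad\chi(s)=\max\Big\{\frac{v[s]-f(a[s])}{\gamma_0},\ \max_{i\ge1}\frac{g_i(a[s])}{\gamma_i}\Big\}.$$

Define $\Psi(a,v)=\min\{s\ge0:\chi(s)\le0\}$.

### 4.1 Measuring from the Inside

A *probe* at $s$ plays $a[s]$ in one block, and forms $\hat\chi$ by replacing the function values in $\chi(s)$ with their averages. With $\vartheta=\eta s/(3(1+s))$, it stops at the first $n$ such that

$$2\sigma_n/\gamma_0\le\max\{|\hat\chi|,\vartheta\}.$$

The probe is *close* if $|\hat\chi|\le\vartheta$. Otherwise it is *positive* or *negative* according to the sign of $\hat\chi$.

> **Algorithm 3: Safe measurement of $(a,v)$ at accuracy $\eta$.** Whenever a probe at some $s$ is close, return that $s$.
>
> 1. Probe at $s=M$.
> 2. While the latest probe is negative: if $s=\epsilon$, return $\epsilon$. Otherwise set $s\gets\max\{\epsilon,\ s-(1+s)|\hat\chi|/(4\kappa)\}$ and probe there.
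> 3. Bisect $[s,M]$ by probing midpoints, keeping the right half after a positive probe and the left half after a negative one. Once the length is at most $\eta\epsilon/2$, return the right endpoint.

**Lemma 6.** *Under (1), $\Psi$ is a shortfall. On $\mathsf{Con}$, for $\eta\ge\eta_J$, Algorithm 3 plays only safe actions, makes $O(\kappa\Lambda)$ probes, and gives a valid answer. If also $v\ge f_*$, a probe of $n$ rounds incurs regret at most $19\,\mathcal R\,\omega\sqrt n/\eta$.*

### 4.2 Regret Bounds for S-LEGS

After the initial phase, S-LEGS runs LEGS with these measurements. If LEGS outputs $(b,v)$, it plays $b[3\epsilon]$ for all remaining rounds. Lemma 6 and the next result are proved in §B.

**Theorem 7.** *If the constraints have radial slope $\kappa$, then with probability at least $1-\delta$, S-LEGS ensures*

$$\mathbf S_T=0\qquad\text{and}\qquad\mathbf R_T=\widetilde O\big(\mathcal R\sqrt{\kappa d^3T}\big).$$

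**Comparison to Prior Results.** For linear programs $\kappa=1$, and we recover the rate of S-COLTS. In general, the average of the played actions is safe and has gap at most $\mathbf R_T/T$. So $\widetilde O(\kappa\mathcal R^2d^3/\varepsilon^2)$ safe evaluations give an $\varepsilon$-optimal point. This improves the $\varepsilon^{-6}$ dependence of [UAKK22] and needs no smoothness.

**Computational Aspects.** Each round updates $m+1$ averages. The rest of the work lies in the $\widetilde O(d^3)$ steps of Search. Each needs one evaluation of $\pi$, two eigendecompositions and a one-dimensional root-find.

## 5 The Price of Hard Enforcement

**The Instances.** Let $p=\lfloor(d-1)/2\rfloor$. An action is a triple $(x,y,z)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$ with $\|x\|\le3$, $\|y\|\le1$ and $|z|\le1$. For even $d$ we add an unused coordinate in $[-1,1]$. Shrinking by a factor of $4$ puts this domain in $\mathbb B$ and leaves gaps, margins and radial slopes unchanged.

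Let $\varrho=1/(K\sqrt p)$ for a large absolute constant $K$. For $W\in\mathbb R^{p\times p}$ and $u\in\mathbb R^p$, set

$$f=\Delta z,\qquad g_1=\Gamma\Big(\sqrt{1+3\|x-Wy\|^2/\varrho^2}-2\Big),\qquad g_2=\Gamma\big(4z-8u^\top y-1\big).$$

The noises are independent standard Gaussians. An action is safe exactly when

$$\|x-Wy\|\le\varrho\qquad\text{and}\qquad z\le\tfrac14+2u^\top y .$$

Let $\mathcal I(\Gamma,\Delta)$ be the family of these instances with $\|W\|\le3$ and $\frac12\le\|u\|\le2$. On this family:

- The action with $y=u/\|u\|$, $x=Wy$ and $z=1$ is safe. So $a_{\rm safe}=0$ has gap $\Delta$ and margin $\Gamma$.
- The radial slope is at most $2$. Indeed, $g_2$ is affine, and $t\mapsto g_1(ta)$ has derivative at most $\sqrt3\,\Gamma$ when $a$ is safe.
- $|g_1|\le11\Gamma/\varrho$ and $|g_2|\le21\Gamma$. Both are at most $1$ if $\Gamma\le c/\sqrt d$ for a small constant $c$.

**Theorem 8.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $0<\Gamma\le c/\sqrt d$, $0<\Delta\le1$ and $T\ge d^3/\Gamma^2$. For every learner, even one that knows everything except $(W,u)$, there is an instance in $\mathcal I(\Gamma,\Delta)$ on which at least one of the following holds.*

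1. *With probability more than $0.1$, it makes more than $cd^2/\Gamma^2$ unsafe plays.*
2. *With probability at least $1/2$, at least $cd^3/\Gamma^2$ of its actions have gap at least $\Delta/2$.*

The proof is in §C. To earn reward the learner must find $u$, and this requires playing $\Omega(d)$ independent directions $y$. To play a new direction safely, it must first know $Wy$. The feedback reveals only a noisy norm of the error in its guess, so each new direction takes $\Omega(d^2/\Gamma^2)$ rounds.

The number of unsafe plays in the theorem is sharp.

**Proposition 9.** *On $\mathcal I(\Gamma,\Delta)$, a learner that may play unsafe actions finds a safe optimal action in $O(d^2/\Gamma^2)$ rounds, with probability at least $0.9$.*

**Corollary 10.** *Let $d\ge d_0$, $m\ge2$, $\mathcal R_0\ge2$ and $T\ge\max\{d^4/c^2,\mathcal R_0^2d^3\}$. Consider all instances with $r\ge 1/d$, radial slope $2$ and $\mathcal R\le\mathcal R_0$. The least $B$ for which some learner ensures $\mathbb P(\mathbf S_T=0,\ \mathbf R_T\le B)\ge0.9$ on all of them is*

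$$\widetilde\Theta\big(\mathcal R_0\sqrt{d^3T}\big).$$

*Proof.* The upper bound is Theorem 7. For the lower bound, apply Theorem 8 with $\Gamma=\sqrt{d^3/T}$ and $\Delta=(\mathcal R_0-1)\Gamma$, taking any further constraints to be the constant $-1$. The first alternative is excluded, and the second gives $\mathbf R_T\ge\frac c2(\mathcal R_0-1)\sqrt{d^3T}$. ∎

**Novelty Relative to Prior Work.** Rajaraman and Han [RH26] introduced the hidden tube $x\approx Wy$, and analysed it through posterior Fisher information and a data-dependent projection. Their learner may leave the tube at a price, and its best trade-off gives sample complexity of order $d^{5/2}$. We show that safety removes this trade-off and raises the exponent to $3$. Their construction also masks $u$ outside the tube, whereas here $u$ is observed everywhere through its own linear constraint. By Proposition 9, safety is the only source of the extra factor $d$.

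## 6 Soft Constraint Enforcement with Direct-LEGS

Without a safe action, we use the shortfall

$$\Psi(a,v)=\max\{0,\ v-f(a),\ g_1(a),\dots,g_m(a)\}.$$

To measure $(a,v)$, D-LEGS plays $a$ in one block and tracks $\hat\Psi_n=\max\{\epsilon,\ v-\bar R_n,\ \max_i\bar S_n^i\}$. It returns $\hat\Psi_n$ at the first $n$ with $\sigma_n\le\eta\hat\Psi_n/2$. If LEGS outputs $(b,v)$, it plays $b$ for all remaining rounds.

**Theorem 11.** *On every feasible instance, with probability at least $1-\delta$, D-LEGS ensures*

$$\max(\mathbf R_T,\mathbf S_T)=\widetilde O(\sqrt{d^3T}).$$

*Proof.* On $\mathsf{Con}$, $\hat\Psi_n$ is within $\sigma_n$ of $\max\{\Psi,\epsilon\}$, so the measurements are valid. Assume also the conclusions of Proposition 4. Since $v\ge f_*$, the regret and the risk of playing $a$ are both at most $\Psi(a,v)$.

A block of $n\ge2$ plays did not stop at $n-1$, so $\Psi\le\hat\Psi_{n-1}+\sigma_{n-1}\le3\sigma_{n-1}/\eta$. Hence $n\Psi\le5\omega\sqrt n/\eta$. The same holds for $n=1$, since $\Psi\le4$. The final phase adds at most $3\epsilon T=3$. By Cauchy–Schwarz over the blocks,

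$$\max(\mathbf R_T,\mathbf S_T)\le3+5\omega\sqrt{T\sum\nolimits_{\text{blocks}}\eta^{-2}}=\widetilde O(\sqrt{d^3T}).\qquad∎$$

**Instance Independence.** As with R-COLTS, the bound holds even if only one action is safe, and it depends on $m$ only through $\sqrt{\log m}$. The method also changes its action only $\widetilde O(d^3)$ times.

## 7 Discussion

We have determined the minimax regret of hard enforcement for convex constraints of bounded radial slope, and extended soft enforcement to all feasible bounded convex programs. The results are theoretical, and we have not optimised logarithmic factors. Three questions remain.

First, the worst case in Corollary 10 has margin $\sqrt{d^3/T}$. For a fixed margin, Theorem 8 gives an additive term $\Delta d^3/\Gamma^2$, and it does not determine the coefficient of $\sqrt T$ as $T\to\infty$. Second, we do not know the right joint dependence on $\kappa$ and $d$ when $\kappa$ is large. Third, for soft enforcement, Theorem 11 and [RH26] place the exponent of $d$ between $4/3$ and $3/2$, and we do not claim that $3/2$ is optimal there.

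## A The Analysis of LEGS

Constants in $O(\cdot)$ do not depend on $C_0$. By taking $C_0$ large, we may assume that $\Lambda$ exceeds any given constant, and that $e^\Lambda$ exceeds any given power of $dT\Lambda/r$. We use this freely.

### A.1 A Gaussian Inequality for Convex Sets

Let $Z\sim\mathcal N(0,I_d)$ and $E=ZZ^\top-I$. For $z\in\mathbb R^d$ with $\lambda\|z\|\le10/\Lambda$, define

$$Q=z^\top Z+\tfrac\lambda4z^\top Ez-(1-\tfrac\lambda2)\operatorname{tr}E .$$

Then $\mathbb EQ=0$, and

$$(\mathbb EQ^2)^{1/2}\le\|z\|+\lambda\|z\|^2+\sqrt{2d}=O\big(1/(\lambda\Lambda)\big).\tag{2}$$

**Lemma 12.** *Let $S$ be a convex set containing $z$. Put $p_+=\mathbb P(Z+\lambda z\in S)$ and $p_-=\mathbb P(Z/(1-\lambda)\in S)$. Then*

$$\lambda\,\mathbb E[\mathbf 1_S(Z)Q]\ge\tfrac12(p_+-p_-)-3d\lambda^2 .$$

*Proof.* Let $\beta=e^{-\Lambda}$ and let $\gamma$ be the standard normal density. Suppose $k:\mathbb R\to[0,1]$ and $|s-s'|\le15/\Lambda$. Then

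$$(k*\gamma)(s')\ge0.9\big((k*\gamma)(s)-\beta\big).\tag{3}$$

Indeed, $\gamma(x-s')\ge0.9\,\gamma(x-s)$ when $|x-s|\le\sqrt{2\Lambda}$, and the remaining $x$ carry mass at most $\beta$.

Write $\lambda z=t_0e$ with $\|e\|=1$ and $0\le t_0\le10/\Lambda$. Let $\phi(s)=\mathbb P(Z+se\in S)$ and $p_0=\phi(0)$. Then $\phi=q*\gamma$, where $q(x)\in[0,1]$ is the Gaussian measure of the slice of $S$ at height $x$ along $e$. Marginals of log-concave functions are log-concave [Pré73], so $q$ is log-concave.

If $p_0<\sqrt\beta$, then $p_+\le2\sqrt\beta$ by (3), and $\lambda|\mathbb E[\mathbf 1_SQ]|\le\beta^{1/4}$ by (2). Both are below $d\lambda^2$, and the claim follows. So assume $p_0\ge\sqrt\beta$. Then (3) gives $\phi\le1.2p_0$ on $[0,t_0]$.

*The shift.* Let $D=(\phi')^2-\phi\phi''$. Differentiating under the integral and symmetrising,

$$D(s)=\iint q(x)q(x')\Big(1-\frac{(x-x')^2}2\Big)\gamma(x-s)\gamma(x'-s)\,dx\,dx'=(k*\gamma)(\sqrt2\,s),$$

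where

$$k(a)=\int q\Big(\frac{a+b}{\sqrt2}\Big)q\Big(\frac{a-b}{\sqrt2}\Big)(1-b^2)\gamma(b)\,db .$$

The product of the two $q$ factors is even and log-concave in $b$, so it is nonincreasing in $|b|$. Subtracting its value at $b=1$ makes the integrand nonnegative. This does not change the integral, since $\int(1-b^2)\gamma(b)\,db=0$. Hence $0\le k\le1$.

Now (3) gives $D(s)\ge0.9(D(0)-\beta)_+$ on $[0,t_0]$. On that interval,

$$-p_0(\log\phi)''(s)=\frac{p_0D(s)}{\phi(s)^2}\ge\frac{D(0)-\beta}{2p_0}\ge-\frac{\phi''(0)+\sqrt\beta}2 .$$

By Taylor's theorem,

$$p_0\log\frac{p_+}{p_0}\le t_0\phi'(0)+\frac{t_0^2}4\phi''(0)+\sqrt\beta=\lambda\,\mathbb E\Big[\mathbf 1_S\Big(z^\top Z+\frac\lambda4z^\top Ez\Big)\Big]+\sqrt\beta.\tag{4}$$

*The dilation.* Let $L$ be the density of the law of $Z/(1-\lambda)$ with respect to the law of $Z$. Then

$$\log L(Z)=\lambda(1-\tfrac\lambda2)\|Z\|^2+d\log(1-\lambda)\ge\lambda(1-\tfrac\lambda2)\operatorname{tr}E-2d\lambda^2.\tag{5}$$

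Jensen's inequality, conditionally on $Z\in S$, gives $p_0\log(p_-/p_0)\ge\mathbb E[\mathbf 1_S\log L]$. Combining this with (4) and (5),

$$\lambda\,\mathbb E[\mathbf 1_SQ]\ge p_0\log(p_+/p_-)-3d\lambda^2 .$$

Finally, $Z+\lambda z$ is a convex combination of $Z/(1-\lambda)$ and $z\in S$, so $p_+\ge p_-$. Thus $p_0\log(p_+/p_-)\ge(p_0/p_+)(p_+-p_-)\ge\frac12(p_+-p_-)$. ∎

### A.2 The Multilevel Estimate

**Lemma 13.** *If measurements are valid, then conditionally on the past and on $Z$, the value $Y$ from step 2 of Search satisfies*

$$|Y|\le1/\lambda,\qquad|\mathbb EY-\ell(X)|\le\lambda,\qquad\mathbb EY^2=O(\Lambda^2).$$

*Proof.* Only the case $X\in\mathcal A$ needs an argument. The errors $e_j=\ell_j-\ell(X)$ satisfy $|e_j|\le\eta_j$, and

$$Y-\ell(X)=\sum_{j<J}2^je_j\big(\mathbf 1\{\iota\ge j\}-2\cdot\mathbf 1\{\iota>j\}\big)+2^Je_J\mathbf 1\{\iota=J\}.$$

Each coin is tossed after the corresponding $e_j$ is fixed. So the summands are martingale differences, each with second moment at most $2^j\eta_j^2=1/400$. The last term has absolute mean at most $\eta_J\le\lambda$ and second moment at most $1/400$. Since $J\le\Lambda$, the bounds on the mean and second moment follow. Also $|Y|\le\Lambda+\sum_{j\le J}2^j\eta_j\le1/\lambda$. ∎

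After step 3, the matrix $\frac{\lambda^2}2YE$ has norm at most $\lambda d\Lambda/2\le1/2$. So the updates are well defined, and $P\succeq\lambda^2I$ throughout. One step raises $\|P\|$ to at most $\frac32\|P\|+\lambda^2$.

### A.3 Proof of Lemma 3

Call a step a *hit* if $\psi(X)\le1.2\bar h$, which forces $X\in\mathcal A$. Every measurement at accuracy $\eta_0$ is at least $e^{-0.05}\bar h$, and a hit produces one that is at most $1.2e^{0.05}\bar h$. It therefore suffices to show that a single run has no hit with probability at most $0.3$.

**Targets.** Choose $x_0\in\mathcal A$ with $\Psi(x_0,v)\le h(v)+\epsilon/20$. A *target* is a point $y=(1-2\alpha)x_0+2\alpha\xi$ with $\|\xi\|\le r/2$. The targets form a ball of radius $\alpha r$. Each has $\pi(y)\le1-\alpha$ and, by convexity, $\psi(y)\le1.1\bar h$.

Let $\bar\psi=\max\{\psi,1.1\bar h\}$ and $\bar\ell=\min\{\log(\bar\psi/\epsilon),\Lambda\}$. Every target minimises $\bar\ell$. Each sublevel set of $\psi$ is a convex subset of $\mathcal A$ or a dilate of $\mathcal A$, so $\bar\ell$ has convex sublevel sets. Moreover, for any target $y$,

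$$\psi(x)>1.2\bar h\quad\Longrightarrow\quad\bar\psi\big((1-\lambda)x+\lambda y\big)\le(1-\lambda/12)\,\bar\psi(x).\tag{6}$$

For $x\in\mathcal A$, this follows from the convexity of $\bar\psi$ on $\mathcal A$. For $x\notin\mathcal A$, note that the convex function $2M(1+(\pi-1)/\alpha)$ is nonpositive at $y$. So the left side of (6) is at most $\max\{1.1M,(1-\lambda)\psi(x)\}=(1-\lambda)\psi(x)$.

**The potential.** Fix a target $y$, write $z=P^{1/2}(y-\mu)$, and define

$$\Phi=\tfrac12\|z\|^2+\frac{2-\lambda}\lambda\big(2d\Lambda-\log\det P\big).$$

Let $\Phi_k$ and $P_k$ be the values after $k$ steps. Then $\Phi_0\le\bar\Phi:=5d\Lambda/\lambda$. Let $\tau$ be the first $k$ at which a hit has occurred, or $\|P_k\|>e^\Lambda$, or $\Phi_k>10\bar\Phi$, or $k=N$.

For $k\le\tau$ we have $\|P_k\|\le2e^\Lambda$, and so $\Phi_k\ge\frac12\|z\|^2+1$. For $k<\tau$ this gives $\|z\|^2\le20\bar\Phi$, that is, $\lambda\|z\|\le10/\Lambda$.

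**The drift.** Condition on the past at some $k<\tau$, and let $p_{\rm hit}$ be the chance that the next step is a hit. Define $\bar Y=Y$ if it is not a hit, and $\bar Y=\bar\ell(X)\mathbf 1\{\|Z\|^2\le d\Lambda\}$ if it is. Let $\Phi'$ be the potential after an update that uses $\bar Y$. Then $\Phi'\ge1$, and $\Phi'=\Phi_{k+1}$ if there is no hit.

The projection in step 5 does not increase the potential, and adding $\lambda^2I$ increases it by at most $2\lambda^2$. Expand $\|y-\mu^+\|_{P^+}^2$, and apply $\log(1+x)\ge x-x^2$ to the eigenvalues of $\frac{\lambda^2}2\bar YE$. This gives

$$\Phi'-\Phi_k\le\lambda\bar YQ+\bar Y^2\Big(\lambda^2\|Z\|^2+\frac{\lambda^3}2|z^\top EZ|+\frac{\lambda^3}2\|E\|_F^2\Big)+2\lambda^2 .$$

The bracket has mean $O(\lambda^2d+\lambda^3d\|z\|+\lambda^3d^2)=O(\lambda^2d)$. By Lemma 13, the last two terms have mean $O(\Lambda^2\lambda^2d)=O(\lambda/\Lambda)$.

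Since $\mathbb P(\|Z\|^2>d\Lambda)\le e^{-\Lambda/8}$, Lemma 13 also shows that $\mathbb E[\bar Y\mid Z]-\bar\ell(X)$ has $L^2$ norm at most $2\lambda$. By (2),

$$\mathbb E[\bar YQ]\le\mathbb E[\bar\ell(X)Q]+O(1/\Lambda).$$

Write $\bar\ell=\Lambda-\int_{\bar\ell(y)}^\Lambda\mathbf 1\{\bar\ell\le t\}\,dt$, and apply Lemma 12 to each sublevel set in the coordinates $Z$. With $X'=\mu+P^{-1/2}Z/(1-\lambda)$, we get

$$\lambda\,\mathbb E[\bar\ell(X)Q]\le-\tfrac12\,\mathbb E\big[\bar\ell(X')-\bar\ell((1-\lambda)X'+\lambda y)\big]+3\Lambda d\lambda^2 .$$

The integrand on the right is nonnegative. By (6), it is at least $\lambda/12$ whenever $1.2\bar h<\psi(X')\le\epsilon e^\Lambda$.

That event has probability at least $1-p_{\rm hit}-O(1/\Lambda)$, for two reasons. By (5) and Pinsker's inequality, the laws of $X$ and $X'$ are within $\lambda\sqrt d$ in total variation. Also, $\|Z\|^2\le d\Lambda$ implies $\|X\|\le1+\sqrt{d\Lambda}/\lambda$, and hence $\psi(X)\le\epsilon e^\Lambda$.

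Combining these bounds and using $\Phi'\ge1$,

$$\mathbb E[\Phi_{k+1}\mathbf 1\{\text{no hit}\}]\le\mathbb E\Phi'-p_{\rm hit}\le\Phi_k-\frac{\lambda(1-p_{\rm hit})}{24}-p_{\rm hit}+O(\lambda/\Lambda)\le\Phi_k-\frac\lambda{30}.$$

**Stopping.** Summing over $k<\tau$ gives

$$\mathbb E[\Phi_\tau\mathbf 1\{\text{no hit by }\tau\}]+\frac\lambda{30}\,\mathbb E\tau\le\bar\Phi .$$

So the chance of stopping with no hit and $\Phi_\tau>10\bar\Phi$ is at most $0.1$. Also $\mathbb P(\tau=N)\le150d^3\Lambda^7/N\le0.1$.

In the remaining case without a hit, $\tau$ is the first time that $\|P\|>e^\Lambda$, and $\|y-\mu\|_P^2\le20\bar\Phi$ at that time. Then $y$ lies in a slab of half-width $\sqrt{20\bar\Phi}\,e^{-\Lambda/2}$ that is determined by the run alone.

The run does not depend on $y$, so we may average over a uniformly random target. Its one-dimensional marginals have density at most $d/(\alpha r)$, so it falls in the slab with probability at most $0.1$. The total chance of no hit is at most $0.3$. ∎

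### A.4 Proof of Proposition 4

Suppose that every call to Search so far satisfies the conclusion of Lemma 3. If $H_k>2\epsilon$, then $h(v_k)>\epsilon$ and $\frac34H_k\le h(v_k)\le\frac98H_k$.

Assume inductively that $f_*\le v_k<v_{k-1}$, and that LEGS does not stop at $k$. Then $v_k>f_*$. Since $h$ is convex with $h(f_*)=0$,

$$H_k\le\frac32H_{k-1}\,\frac{v_k-f_*}{v_{k-1}-f_*},\qquad\text{that is,}\qquad(v_k-f_*)\big(\tfrac32H_{k-1}-H_k\big)\ge(v_{k-1}-v_k)H_k .$$

Hence $f_*\le v_{k+1}<v_k$.

Let $s_k=v_k-v_{k+1}$ and $q_k=H_k/H_{k-1}$. Then

$$\frac{s_k}{H_k^2}=\frac1{q_k(3/2-q_k)}\cdot\frac{s_{k-1}}{H_{k-1}^2}\ge\frac{16}9\cdot\frac{s_{k-1}}{H_{k-1}^2}.$$

This ratio starts above $1/(4M^2)$ and never exceeds $1/\epsilon^2$. So LEGS stops within $O(\log T)\le\Lambda$ calls, and its output has $\Psi\le2e^{0.05}\epsilon\le3\epsilon$. The chance that one of these calls fails is at most $\delta/4$.

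The cost of one step of Search is at most $\sum_{j\le\iota}\eta_j^{-2}$. This depends only on that step's coins, has mean $400(J+1)$, and is at most $1600/\lambda^2$. There are at most $\Lambda N\lceil\log(4\Lambda/\delta)\rceil$ steps. By the Chernoff bound, with probability at least $1-\delta/4$ the sum of these bounds is at most twice its mean plus $1600\lambda^{-2}\log(4/\delta)$. ∎

## B The Analysis of S-LEGS

### B.1 Proof of Lemma 6

**Shortfall.** Let $G(a,v)=\max\{(v-f(a))/\gamma_0,\ \max_ig_i(a)/\gamma_i\}$, so that $\chi(s)=G(a[s],v[s])$. The map $(a,v,s)\mapsto(1+s)\chi(s)$ is the perspective of the convex function $G$ composed with an affine map. It is therefore jointly convex, and so is $\Psi$.

By (1), $G(a_{\rm safe},v_{\rm safe})\le-1$. Convexity then gives, for $s'>s$,

$$(1+s')\chi(s')\le(1+s)\chi(s)-(s'-s).$$

Together with the continuity of $\chi$, this yields

$$\chi(s)\le0\iff s\ge\Psi,\qquad\qquad|s-\Psi|\le(1+s)|\chi(s)|.\tag{7}$$

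It also yields $\Psi\le\chi(0)_+\le4/\gamma_0\le M$. Clearly $\Psi(a_*,f_*)=0$.

**Validity.** On $\mathsf{Con}$ we have $|\hat\chi-\chi|\le\sigma_n/\gamma_0$. A close probe has $|\chi|\le\frac32\vartheta$, so $|s-\Psi|\le\eta s/2$ by (7). Any other probe has the correct sign and satisfies $\frac12|\hat\chi|\le|\chi|\le\frac32|\hat\chi|$. Hence a negative probe at $\epsilon$ shows $\Psi\le\epsilon$, and the bisection interval always contains $\Psi$.

In every case the answer $s\ge\epsilon$ satisfies $|s-\max\{\Psi,\epsilon\}|\le\eta s/2$, so it is valid.

**Safety.** The action $a[M]$ is safe because $M\ge\Psi$. If $a[s]$ is safe, so is $a[s']$ for all $s'\ge s$. This covers step 3.

Suppose step 2 moves from a negative probe at $s$ to an unsafe $a[s']$. Then for some $\bar s\in(s',s)$ and some $i$, the action $a[\bar s]$ is safe and $g_i(a[\bar s])=0$. We have $a[s]=\rho\,a[\bar s]+(1-\rho)a_{\rm safe}$ with

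$$1-\rho=\frac{s-\bar s}{1+s}<\frac{|\hat\chi|}{4\kappa}.$$

Definition 5 and (1) give $-g_i(a[s])<\gamma_i|\hat\chi|/2\le\gamma_i|\chi(s)|$. This contradicts $g_i(a[s])/\gamma_i\le\chi(s)<0$.

**Number of probes.** At a negative probe, $(1+s)|\hat\chi|\ge\max\{\frac23(s-\Psi),\frac13\eta\epsilon\}$. So unless the move reaches $\epsilon$, it multiplies $s-\Psi+\eta\epsilon$ by at most $1-1/(18\kappa)$. This quantity starts below $2M$ and is at least $\eta\epsilon$ at every negative probe. Step 2 therefore makes $O(\kappa\Lambda)$ probes, and step 3 makes $O(\Lambda)$.

**Regret.** If $v\ge f_*$, then

$$f_*-f(a[s])\le\frac s{1+s}(f_*-v_{\rm safe})+\gamma_0\chi(s).\tag{8}$$

By (1), $f_*-v_{\rm safe}\le\Delta+2\gamma_0\le2\mathcal R\gamma_0$. A probe of $n\ge2$ rounds did not stop at $n-1$, so

$$\frac s{1+s}\le\frac{6\sigma_{n-1}}{\eta\gamma_0}\qquad\text{and}\qquad\gamma_0|\chi(s)|\le3\sigma_{n-1}.$$

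Its regret is therefore at most $13n\mathcal R\sigma_{n-1}/\eta\le19\mathcal R\omega\sqrt n/\eta$. A probe of one round has regret at most $2$. ∎

### B.2 Proof of Theorem 7

Assume $\mathsf{Con}$ and the conclusions of Proposition 4. Together they have probability at least $1-\delta$.

The initial phase is safe, and it ends once $4\sigma_n\le\Gamma$. Its regret is at most $\Delta\min\{T,17\omega^2/\Gamma^2\}\le5\mathcal R\omega\sqrt T$.

In the final phase $\Psi(b,v)\le3\epsilon$. So $b[3\epsilon]$ is safe by (7), and by (8) this phase has regret at most $12$.

All other rounds belong to probes, which are safe by Lemma 6. By Cauchy–Schwarz, their total regret is at most

$$19\mathcal R\omega\sqrt{T\sum\nolimits_{\text{probes}}\eta^{-2}}\le19\mathcal R\omega\sqrt{T\cdot O(\kappa\Lambda)\cdot\widetilde O(d^3)}=\widetilde O\big(\mathcal R\sqrt{\kappa d^3T}\big).\qquad∎$$

## C The Analysis of the Lower Bound

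### C.1 Proof of Theorem 8

**Setting Up.** Let $c_1$ be a small absolute constant, and put

$$T_0=\lfloor c_1p^3/\Gamma^2\rfloor\le T,\qquad n_0=\lceil c_1p^2/\Gamma^2\rceil .$$

We fix $K$ and $c_1$ below. We then take $d_0$ large and $c$ small enough that $n_0\le2c_1p^2/\Gamma^2$ and $cd^2/\Gamma^2\le n_0/100\le T_0/4$.

Draw the entries of $W$ and $u$ independently from $\mathcal N(0,1/p)$. For large $d_0$, the instance lies in $\mathcal I(\Gamma,\Delta)$ with probability at least $0.99$. Suppose the first alternative fails on every instance in the family. Then the event

$$\mathcal E=\{\text{the instance is in }\mathcal I(\Gamma,\Delta),\text{ and there are at most }n_0/100\text{ unsafe plays}\}$$

has probability at least $0.89$.

Let $\mathcal H_t$ be generated by the learner's random seed and the first $t$ observations. The action $(x_t,y_t,z_t)$ is then $\mathcal H_{t-1}$-measurable. Call round $t$ *confident* if

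$$\mathbb P(\|x_t-Wy_t\|\le\varrho\mid\mathcal H_{t-1})\ge1/2,$$

and *reckless* otherwise. Let $\tau$ be the smaller of $T_0$ and the index of the $n_0$-th reckless round.

Consider the number of unsafe reckless rounds up to $\tau$. Its mean is at least $\frac12n_0\,\mathbb P(\tau<T_0)$. It is also at most $n_0$ always, and at most $n_0/100$ on $\mathcal E$. Hence

$$\mathbb P(\tau<T_0)\le2(0.01+0.11)=0.24.\tag{9}$$

Define orthogonal projections, starting from $\Pi_0=I_p$. Round $t$ is *novel* if it is confident and $\|\Pi_{t-1}y_t\|>K\varrho=1/\sqrt p$. In that case set

$$e_t=\Pi_{t-1}y_t/\|\Pi_{t-1}y_t\|,\qquad\Pi_t=\Pi_{t-1}-e_te_t^\top .$$

Otherwise set $\Pi_t=\Pi_{t-1}$. Both $\Pi_t$ and the event $\{t\le\tau\}$ are $\mathcal H_{t-1}$-measurable. Every confident round has $\|\Pi_ty_t\|^2\le1/p$, so

$$\sum_{t\le\tau}\|\Pi_ty_t\|^2\le T_0/p+n_0\le3c_1p^2/\Gamma^2.\tag{10}$$

Let $\nu$ be the number of novel rounds up to $\tau$.

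**Posterior Fisher Information.** Write $g_1=\varphi(x-Wy)$. The function $\varphi$ is smooth, has bounded Hessian, and satisfies $\|\nabla\varphi\|^2\le3\Gamma^2/\varrho^2$. The likelihood factorises between $W$ and $u$. So the density of $W$ given $\mathcal H_t$ is proportional to $e^{-U_t}$, where

$$U_t(W)=\frac p2\|W\|_F^2+\frac12\sum_{s\le t}\big(S_s^1-\varphi(x_s-Wy_s)\big)^2 .$$

For a unit vector $e\in\mathbb R^p$, let $\nabla_e$ and $\operatorname{div}_e$ denote derivatives in $h\in\mathbb R^p$ along $W+he^\top$. Direct calculation gives $\operatorname{div}_e\nabla_eU_t=e^\top A_te$, where

$$A_t=p^2I+\sum_{s\le t}\theta_s\,y_sy_s^\top,\qquad\theta_s=\|\nabla\varphi\|^2-(S_s^1-\varphi)\operatorname{tr}\nabla^2\varphi .$$

Here $\varphi$ and its derivatives are evaluated at $x_s-Wy_s$. At the true $W$, the difference $S_s^1-\varphi$ is the fresh noise. Therefore

$$\mathbb E[\theta_s\mid W,\mathcal H_{s-1}]\le3\Gamma^2/\varrho^2=3K^2p\,\Gamma^2.\tag{11}$$

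The posterior has Gaussian tails, so we may integrate by parts. For any $\mathcal H_t$-measurable $e$ and any smooth vector field $V$ that grows polynomially together with its derivatives,

$$\mathbb E[\operatorname{div}_eV\mid\mathcal H_t]=\mathbb E[V^\top\nabla_eU_t\mid\mathcal H_t].\tag{12}$$

Taking $V=\nabla_eU_t$ gives

$$\mathbb E[e^\top A_te\mid\mathcal H_t]=\mathbb E\big[\|\nabla_eU_t\|^2\mid\mathcal H_t\big]\ge0.\tag{13}$$

**A Novel Round Needs Information.** Let round $t$ be novel. Put $\zeta=Wy_t-x_t$ and $V=\zeta/\sqrt{\varrho^2+\|\zeta\|^2}$, so that $\|V\|\le1$. Since $e_t^\top y_t>K\varrho$,

$$\operatorname{div}_{e_t}V\ge\frac{K\varrho\,(p-1)}{\sqrt{\varrho^2+\|\zeta\|^2}} .$$

The round is confident, so the conditional mean of the right side is at least $K(p-1)/(2\sqrt2)\ge Kp/4$. By (12), Cauchy–Schwarz and (13),

$$\mathbb E[e_t^\top A_{t-1}e_t\mid\mathcal H_{t-1}]\ge K^2p^2/16.\tag{14}$$

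**Novel Rounds Are Few.** Telescoping $\operatorname{tr}(\Pi_tA_t)$ gives the identity

$$\sum_{t\le\tau,\ t\text{ novel}}e_t^\top A_{t-1}e_t+\operatorname{tr}(\Pi_\tau A_\tau)=p^3+\sum_{t\le\tau}\theta_t\|\Pi_ty_t\|^2 .$$

Take expectations. By (13) and (14), the left side has mean at least $K^2p^2\,\mathbb E\nu/16$. By (10) and (11), the right side has mean at most $p^3(1+9c_1K^2)$. Hence

$$\mathbb E\nu/p\le16/K^2+144c_1.\tag{15}$$

**The Vector $u$ Stays Hidden.** Given $\mathcal H_\tau$, the vector $u$ is Gaussian with some mean $\hat u$ and covariance $p^{-1}(I+B)^{-1}$, where

$$B=\frac{64\Gamma^2}p\sum_{t\le\tau}y_ty_t^\top .$$

We have $\mathbb E\|u\|^2=1$. The matrix $B(I+B)^{-1}$ is dominated by both $I$ and $B$, and $I-\Pi_\tau$ has rank $\nu$. Therefore

$$\mathbb E\|\hat u\|^2=\frac1p\,\mathbb E\operatorname{tr}\big(B(I+B)^{-1}\big)\le\frac1p\,\mathbb E\big[\nu+\operatorname{tr}(\Pi_\tau B)\big]\le\frac{16}{K^2}+336c_1 .$$

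The last step uses (10), (15) and $\Pi_\tau\preceq\Pi_t$ for $t\le\tau$. Conditioning on $\mathcal H_\tau$, for every $t$,

$$\mathbb E\big[(u^\top y_t)^2\mathbf 1\{t\le\tau\}\big]\le\frac{16}{K^2}+336c_1+\frac1p\le\frac1{6400},$$

where the final inequality fixes our choice of $K$, $c_1$ and $d_0$. By Markov's inequality, the expected number of rounds $t\le\tau$ with $u^\top y_t>1/8$ is at most $T_0/100$. This number thus exceeds $T_0/4$ with probability at most $0.04$.

**Conclusion.** By (9), with probability at least $0.89-0.24-0.04>1/2$, all of the following hold:

- the event $\mathcal E$ occurs;
- $\tau=T_0$;
- at most $T_0/4$ of the first $T_0$ rounds have $u^\top y_t>1/8$.

In that case at least $T_0/2$ rounds are safe and have $u^\top y_t\le1/8$. Each such round has $z_t\le1/2$, and hence gap at least $\Delta/2$. By averaging, the same holds with probability at least $1/2$ on some fixed instance of $\mathcal I(\Gamma,\Delta)$. Finally, $T_0/2\ge cd^3/\Gamma^2$ for small $c$. ∎

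### C.2 Proof of Proposition 9

Let $\mathbf e_1,\dots,\mathbf e_p$ be the standard basis, and let $n=\lceil Cp/\Gamma^2\rceil$ for a large constant $C$.

First play each action $(0,\mathbf e_j,0)$ for $n$ rounds. The feedback on $g_2$ gives an estimate $\tilde u$ with $\mathbb E\|\tilde u-u\|^2\le1/(64C)$. So with probability at least $0.95$ we have $\|\tilde u-u\|\le1/16$. Then $y=\tilde u/\|\tilde u\|$ satisfies $u^\top y\ge\|u\|-1/8\ge3/8$.

Next play each action $(\pm\mathbf e_j,y,0)$ for $n$ rounds. Define

$$q(x)=\|x-Wy\|^2=\frac{\varrho^2}3\Big(\big(g_1(x,y,0)/\Gamma+2\big)^2-1\Big).$$

Then $(Wy)_j=(q(-\mathbf e_j)-q(\mathbf e_j))/4$. At these actions $g_1/\Gamma+2=O(1/\varrho)$. So substituting the observed averages estimates each $(Wy)_j$ with mean squared error $O(\varrho^2/(Cp))$.

Project the estimate of $Wy$ onto the ball of radius $3$, and call the result $x$. With probability at least $0.95$, $\|x-Wy\|\le\varrho$. When both steps succeed, $(x,y,1)$ is safe and optimal. The procedure uses $3pn=O(d^2/\Gamma^2)$ rounds. ∎
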